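\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,fullpage,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\widetilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{When Do Rank and Accuracy Add?\\ Tight Bounds for Low-Rank Data Selection with Norm Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Data selection asks for a small weighted subset of a dataset that has nearly the same total loss as the whole, when each evaluation of the loss is expensive. Cohen-Addad et al.\ [arXiv 2026] showed that $k$ evaluations and $O(1/\eps^2)$ selected points suffice when the embeddings are close to rank $k$ and the loss is close to a quadratic form that is diagonal in a known basis. For losses without such a basis, sensitivity sampling pays the product $k/\eps^2$ in place of the sum.

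We determine how far the additive bound extends. Suppose the loss behaves like $\|Wx\|_q^p$ on the low-rank part of the data, for an unknown matrix $W$. For every $p>0$ and $1\le q<\infty$, the optimal number of evaluations plus selected points is
\[\widetilde\Theta\big(k+\eps^{-2}+k^{p/2}\eps^{-2+2p/t}\big),\qquad t=\max\{2,q,2p\}.\]
Hence $\tO(k+1/\eps^2)$ is attainable if and only if $p\le1$ and $q\le2$. When the loss is an arbitrary norm and $\eps\ge 1/\mathrm{poly}(k)$, the answer is $\widetilde\Theta(k+\sqrt k/\eps^2)$. The lower bounds hold for fully adaptive algorithms, while the matching algorithm evaluates the loss in a single batch.
\end{abstract}

\section{Introduction}
Running a large model on every training example is costly, while computing an embedding of every example is comparatively cheap. Embedding-based data selection exploits this difference. Sener and Savarese~\cite{SS18} select points by $k$-center clustering. Axiotis et al.~\cite{ACH24} evaluate the loss at $k$ cluster centers, extrapolate, and draw $O(1/\eps^2)$ points by importance sampling. Cohen-Addad, Kunapuli, Mirrokni, Nikdan, Woodruff and Zhou~\cite{CKM26} replace the clustering by a rank-$k$ approximation. They evaluate the loss $\ell$ on a basis $v_1,\dots,v_k$, and extrapolate to $\sum_i\alpha_iv_i$ by the formula $\sum_i\alpha_i^2\ell(v_i)$.

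The appeal of the last two results is that the costs of structure and of accuracy \emph{add}. In the low-rank case this depends on the basis chosen by the algorithm nearly diagonalizing the loss. The guarantee of~\cite{CKM26} measures the deviation by a parameter $\gamma$, and on $n$ points its error includes a term $\eps\gamma kn\max\ell$. Once $\gamma\ge1/k$, uniform sampling gives the same guarantee. A basis computed from the embeddings alone need not be aligned with the loss, which leads to the following question.
\begin{quote}
For which losses does low-rank structure, with no preferred basis, allow data selection at cost $\tO(k+1/\eps^2)$, and what is the optimal cost for the others?
\end{quote}
We answer it, up to logarithmic factors, for all powers of $\ell_q$ norms of a linear function of the embedding. The additive bound fails for the squared error. It holds for the absolute error and for the Euclidean norm, where the number of evaluations is nearly linear in $k$ even though the loss has at least quadratically many parameters.

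\section{Methodology and Contributions}
Let $D\subset\R^d$ consist of $n$ embedded points, and let $V$ be a given $k$-dimensional subspace. Write $x=v(x)+r(x)$ with $v(x)\in V$ and $r(x)\perp V$. Fix $p>0$, $q\in[1,\infty]$ and $K\ge1$.

\begin{assumption}\label{ass}
The loss $\ell$ is nonnegative. There are a known $\lambda\ge0$ and an unknown matrix $W$, with any number of rows, such that for every $x\in D$,
\[\tfrac1K\|Wv(x)\|_q^p-\lambda\|r(x)\|_2^p\ \le\ \ell(x)\ \le\ K\big(\|Wv(x)\|_q^p+\lambda\|r(x)\|_2^p\big).\]
\end{assumption}

\paragraph{Interpretation of the assumption.}
The assumption of~\cite{CKM26} with $\gamma=0$ implies the case $p=q=2$, $K=1$, with $W$ diagonal in a known basis. More generally, think of $Wx$ as a model's prediction error on $x$. Then $(p,q)=(1,1)$ is the absolute error and $(p,p)$ is the $\ell_p$ regression loss. The case $(1,2)$ is the norm of the gradient of the squared error with respect to the prediction; gradient norms are the alternative objective in the experiments of~\cite{CKM26}. On a finite set every seminorm agrees with some $\|W\cdot\|_\infty$, so $q=\infty$ covers all norms. The factor $K$ permits constant distortion at every point, so the loss cannot be recovered by interpolation.

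\medskip
Put $L=\sum_{x\in D}\ell(x)$ and $\Phi=\sum_{x\in D}\|r(x)\|_2^p$. When $p=2$ and $V$ is the top singular subspace, $\Phi$ is the optimal rank-$k$ approximation cost. We seek a weighted set $S\subseteq D$ such that, with probability at least $0.9$,
\begin{equation}\label{eq:goal}
\Big|L-\sum_{x\in S}w(x)\ell(x)\Big|\le\eps\,(L+\lambda\Phi).
\end{equation}
The \emph{cost} of an algorithm is the number of data points at which it queries $\ell$, plus $|S|$. Define
\[t=\max\{2,q,2p\},\qquad \Psi=k+\eps^{-2}+k^{p/2}\eps^{-2+2p/t}.\]
Constants may depend on $p,q,K$, and $\tO$ hides a polynomial in $\log(k/\eps)$. We assume that $\eps$ is below a small constant.

\begin{theorem}[Lower Bound for Adaptive Selection]\label{thm:lower}
Every algorithm that achieves~\eqref{eq:goal} under Assumption~\ref{ass} has cost $\Omega(\Psi)$. For $q=\infty$ we require $\eps\ge k^{-c}$ for an arbitrary fixed $c$. The bound holds even when $K=1$ and $V$ is the top singular subspace of $D$.

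If $\eps\ge k^{-1/2}$, the cost is $\Omega(\min\{\Psi,k^2\})$ even when $D\subset V$ and $\ell(x)=\|Wx\|_q^p$ exactly.
\end{theorem}

\begin{theorem}[Coreset Guarantee from One Batch]\label{thm:upper}
Let $q<\infty$ and $R\ge1$. Under Assumption~\ref{ass}, there is an algorithm that makes
\[\tO\big(k+k^{t/2}R^{1-t/p}\big)\]
non-adaptive queries and achieves~\eqref{eq:goal} with $|S|=O(R/\eps^2)$. For $q=\infty$, it suffices to make $\tO(k)$ non-adaptive queries and take $|S|=\tO(k^{p/2}/\eps^2)$. In particular, cost $\tO(\Psi)$ is attainable for all $p$ and $q$.
\end{theorem}

\begin{corollary}[Threshold for Additive Cost]\label{cor}
Cost $\tO(k+1/\eps^2)$ is attainable if and only if $p\le1$ and $q\le2$. In that case $\tO(k)$ queries and $O(1/\eps^2)$ selected points suffice.
\end{corollary}
Indeed, the condition says that $t=2$, and then we take $R=1$. If $t>2$ and $\eps=k^{-1/2}$, then $\Psi\ge k^{1+p/2-p/t}$, which is polynomially larger than $k+\eps^{-2}$.

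\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Loss & $(p,q)$ & Sensitivity sampling & Optimal cost\\
\midrule
Absolute error, Euclidean norm & $(1,1),(1,2)$ & $k/\eps^2$ & $k+1/\eps^2$\\
$\ell_q$ norm, $2<q<\infty$ & $(1,q)$ & $k/\eps^2$ & $k+\sqrt k/\eps^{2-2/q}+1/\eps^2$\\
Arbitrary norm & $(1,\infty)$ & $k/\eps^2$ & $k+\sqrt k/\eps^2$\\
$\ell_p$ regression loss, $1<p\le2$ & $(p,p)$ & $k/\eps^2$ & $k+k^{p/2}/\eps+1/\eps^2$\\
Square of an arbitrary norm & $(2,\infty)$ & $k/\eps^2$ & $k/\eps^2$\\
\bottomrule
\end{tabular}
\caption{Special cases, up to logarithmic factors. The rows with $q=\infty$ assume $\eps\ge1/\mathrm{poly}(k)$.}
\end{table}

Theorem~\ref{thm:lower} does not contradict~\cite{CKM26}. It shows that their bound cannot be freed of its diagonal assumption by any algorithm that queries data points. Theorem~\ref{thm:upper} shows that their design, one batch of queries followed by one importance sample, is nearly optimal for every $p$ and $q$ once the scores are chosen well.

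Both proofs concern \emph{spikes}, that is, points whose loss is $h$ times larger than expected. The total sensitivity allows $h$ to be as large as $k^{\max\{1,p/2\}}$. After $\tO(k)$ queries we construct a baseline that no loss exceeds by more than a factor $\tO(k^{p/2})$. We then show that only about $(\sqrt k/h^{1/p})^{\max\{2,q\}}$ spikes of height $h$ can be switched on and off independently. A classifier trained on the same batch therefore finds most spikes, and those it misses add little variance. The lower bound hides spikes of the same heights and numbers among nearly orthogonal vectors.

\section{Related Works}
The closest works are~\cite{CKM26} and~\cite{ACH24}, whose query model we use. The best earlier bound that we know under Assumption~\ref{ass} is $O(k^{\max\{1,p/2\}}/\eps^2)$. It follows, with no queries, from sensitivity sampling~\cite{LS10} with Lewis weights~\cite{Lew78,CP15}.

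\paragraph{Estimation and active learning.}
Rates of order $1/\eps$ are known in several quadratic settings, including sketches of graph Laplacians~\cite{ACK16,LWZ24} and coresets obtained from discrepancy~\cite{KL19}. Hutch++~\cite{MMMW21} obtains such a rate for trace estimation by balancing a learning phase against a sampling phase, as we do, but it uses unrestricted matrix-vector products. Chechik, Cohen and Kaplan~\cite{CCK15} estimate the sum of all distances in a $k$-point metric from $O(k+1/\eps^2)$ distances. This is the case $(p,q)=(1,\infty)$ for the single dataset $\{e_i-e_j\}$, and Theorem~\ref{thm:lower} shows that it does not extend to all datasets. Active regression~\cite{CP19,MMWY22} is a different problem: queries return signed labels, and the output is a regression vector.

\paragraph{Tools.}
Lemma~\ref{lem:cover} is the perceptron covering argument of Zhang~\cite{Zha02}. Lemma~\ref{lem:embed} is a weak form of Lewis weight sampling~\cite{BLM89,SZ01,CP15}. Lemma~\ref{lem:predict} is the one-inclusion predictor~\cite{HLW94}, applied to partial concepts as in~\cite{AHHM21}. We prove these for completeness. Our bound on independent spikes is related for $q=2$ to the learnability of quantum states~\cite{Aar07}, and for $q>2$ to the moment estimates of Gu\'edon and Rudelson~\cite{GR07}. The hard datasets use the incoherent vectors of DeVore~\cite{DeV07} and the equiangular lines of de Caen~\cite{dC00}, in the form given in~\cite{GKMS16}.

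\section{Preliminaries}
For a probability vector $\mu$ on $[n]$, write $\mu(f)=\sum_i\mu_if_i$. Let $\Lambda=\ln(3n)$. The letter $C$ denotes a constant that may change between occurrences. If $X$ is a sum of independent $\{0,1\}$ variables, then for every $u>0$,
\begin{equation}\label{eq:chernoff}
\Pr[\E X>2X+u]\le e^{-u/8}.
\end{equation}
The event is empty if $\E X\le u$, and otherwise this follows from the Chernoff bound.

We also use two facts about independent uniform signs $\xi_i$~\cite[Lemmas 26.8 and 26.9]{SB14}. For a bounded set $T$ of vectors, $\E\sup_{y\in T}\sum_i\xi_i|y_i|\le\E\sup_{y\in T}\ip{\xi}{y}$. For unit vectors $y_1,\dots,y_N$, we have $\E\max_j|\ip{\xi}{y_j}|\le\sqrt{2\ln(2N)}$.

A class $\mathcal H\subseteq\{0,1,\star\}^n$ of partial labelings \emph{shatters} $Y\subseteq[n]$ if every pattern in $\{0,1\}^Y$ is the restriction of a member of $\mathcal H$. Its \emph{VC dimension} is the largest size of a shattered set. A classifier $\hat\chi\in\{0,1\}^n$ \emph{errs} on a labeling $\chi$ at $i$ if $\chi(i)\ne\star$ and $\hat\chi(i)\ne\chi(i)$.

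\section{Problem Definition}
\subsection{Batch Data Selection and Normalization}\label{sec:norm}
The algorithm knows $D,V,p,q,K,\lambda$ and $\eps$. A query at $x\in D$ returns the number $\ell(x)$. Queries may be adaptive, cost is measured in the worst case, and computation is free. For $q\in\{2,\infty\}$, our algorithm runs in polynomial time given the Lewis weights (Appendix~\ref{app:time}).

We first absorb the residual into one extra coordinate. Let $\eta_i=\lambda\|r(x_i)\|_2^p$, $\tilde x_i=(v(x_i),\eta_i^{1/p})$ and $\widetilde W=W\oplus1$. Assumption~\ref{ass} gives
\[(2^pK)^{-1}\|\widetilde W\tilde x_i\|_q^p\le\ell(x_i)+\eta_i\le4K\|\widetilde W\tilde x_i\|_q^p.\]
Discard the points with $\tilde x_i=0$, whose loss is zero, and restrict to the span of the others. Its dimension is at most $k+1$, and in the upper bound we rename it $k$. Thus $k\le n$.

Next we pass to Lewis position. Let $T$ maximize $|\det T|$ subject to $\sum_i\|T\tilde x_i\|_2^p=1$. Put $\mu_i=\|T\tilde x_i\|_2^p$ and $z_i=T\tilde x_i/\|T\tilde x_i\|_2$. The first-order condition is
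\begin{equation}\label{eq:iso}
\sum_i\mu_iz_iz_i^\top=I/k.
\end{equation}
Let $f_i=(\ell(x_i)+\eta_i)/\mu_i$. A query reveals $f_i$, and $\mu(f)=L+\lambda\Phi$. After renaming a multiple of $\widetilde WT^{-1}$ as $W$, we have
\begin{equation}\label{eq:sandwich}
\|Wz_i\|_q^p\le f_i\le\kappa\|Wz_i\|_q^p\quad\text{for all }i,\qquad\kappa=2^{p+2}K^2.
\end{equation}

\subsection{Algorithm: Sensitivity Sampling with Learned Scores}
Algorithm~\ref{alg} splits its batch in two. The first $N$ points, called landmarks, determine a baseline $F_i$. The other $m$ points train classifiers that detect where the loss exceeds the baseline by a factor of about $h$. We round $R$ up to a power of two. Let $\Gamma=\kappa A^p$, where $A$ is the constant of Lemma~\ref{lem:shatter}. For $q=\infty$, we instead take $\Gamma=1$, $m=0$, and $R$ the least power of two exceeding $\kappa(2N)^{p/2}$, so that the loop is empty.

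\begin{algorithm}[ht]
\caption{Sensitivity Sampling with Learned Scores}\label{alg}
\begin{algorithmic}[1]
\Require Normalized data $(\mu_i,z_i)_{i\le n}$, query access to $f$, parameters $R$ and $\eps$.
\Ensure A weighted multiset of $O(R/\eps^2)$ data points.
\State $N\gets\lceil Ck\Lambda^2\rceil$ and $m\gets\lceil C\Lambda^3N^{t/2}R^{1-t/p}\rceil$.
\State Draw $i_1,\dots,i_{N+m}$ independently from $\mu$, and query them in one batch.
\State If $f_{i_j}=0$ for all $j\le N$, return $\emptyset$. Otherwise rescale $f$ so that $\sum_{j\le N}f_{i_j}=N$.
\State For $j\le N$, set $y_j\gets z_{i_j}$, \ $b_j\gets1+f_{i_j}$, \ $u_j\gets b_j^{1/2-1/p}y_j$.
\State $H\gets\sum_ju_ju_j^\top$ and $\rho_i\gets z_i^\top H^{-1}z_i$. \Comment{Fail if $H$ is singular.}
\State If $p\ge2$, set $F_i\gets1$. Otherwise round $\max\{1,\rho_i^{p/(2-p)}\}$ up to a power of two $F_i$.
\For{powers of two $F,h$ with $1\le F\le4N$ and $R\le h\le\kappa(2N)^{p/2}$}
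\State Define
\[\chi_{F,h}(i)=\begin{cases}0&\text{if }F_i=F\text{ and }f_i\le hF,\\ 1&\text{if }F_i=F\text{ and }f_i>\Gamma hF,\\ \star&\text{otherwise.}\end{cases}\]
\State Train $\hat\chi_{F,h}$ on the labels of the last $m$ draws, using Lemma~\ref{lem:predict}.
\EndFor
\State $\sigma_i\gets F_i\big(1+\sum_hh\,\hat\chi_{F_i,h}(i)\big)$ and $\pi_i\gets\mu_i\sigma_i/\mu(\sigma)$.
\State \textbf{return} $s=\lceil CR/\eps^2\rceil$ independent draws from $\pi$, giving $x_i$ weight $1/(s\pi_i)$.
\end{algorithmic}
\end{algorithm}

The analysis, and with it the proof of Theorem~\ref{thm:upper}, is in Appendix~\ref{app:proofs}.

\section{Hard Datasets}
An algorithm of cost $Q$ yields an estimate of $L$ from $Q$ queries, since we may also query the selected points. We reduce from approximate counting, for which the following bound is standard.

\begin{lemma}\label{lem:count}
Let $\Delta\ge1$ be an integer, $b=\Delta^2$ and $n\ge4b$. Deciding with probability $0.9$ whether an unknown $J\subseteq[n]$ has size $b-\Delta$ or $b$ takes more than $n/20$ membership queries.
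\end{lemma}
\begin{proof}
Let $J$ be uniformly random of the given size, and suppose that $n/20$ distinct queries suffice. Halt the algorithm once it has found more than $b/2$ elements of $J$. By Markov's inequality this happens with probability at most $0.1$ in either case. The two transcript distributions of the halted algorithm must therefore have total variation distance at least $0.6$.

After $i$ queries and $a\le b/2$ hits, the next query is a hit with probability $P_0=\frac{b-\Delta-a}{n-i}$ or $P_1=\frac{b-a}{n-i}\le\frac12$. The Kullback--Leibler divergence of this step is at most
\[\frac{(P_0-P_1)^2}{P_1(1-P_1)}\le\frac{2\Delta^2}{(n-i)(b-a)}\le\frac8n.\]
The chain rule and Pinsker's inequality bound the distance by $\sqrt{0.2}<0.6$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The term $k$.} Take $D=\{e_1,\dots,e_k\}$, and let $W$ project onto the coordinates in $J$, where $|J|\le1$. Then $L=|J|$ and $\Phi=0$. Lemma~\ref{lem:count} with $\Delta=1$ gives $\Omega(k)$.

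\medskip
\emph{The term $\eps^{-2}$.} Let $\Delta=\lfloor1/(11\eps)\rfloor$ and $n=4\Delta^2$. Take the points $e_1,\dots,e_k$ with loss zero, and for $i\le n$ the point $\frac12e_{k+i}$ with loss $\mathbf 1[i\in J]$. The assumption holds with $W=0$ and $\lambda=2^p$. The permitted error is at most $5\eps\Delta^2<\Delta/2$, so Lemma~\ref{lem:count} gives $\Omega(\eps^{-2})$.

\medskip
\emph{The mixed term.} We may suppose that
\begin{equation}\label{eq:regime}
k^{p/2}\eps^{-2+2p/t}\ge C_0(k+\eps^{-2})
\end{equation}
for a large constant $C_0$, chosen last. Then $k$ is large and $\eps^{-2/t}\le C_0^{-1/p}\sqrt k$. Also $t>2$, because for $t=2$ the left side is a weighted geometric mean of $k$ and $\eps^{-2}$. Moreover $k^{p/2}\eps^{-2}\le k^{c'}$ for a constant $c'$ independent of $C_0$. For $q=\infty$, this last fact uses the hypothesis on $\eps$.

There are at least $k^{c'}$ unit vectors in $\R^k$ whose pairwise inner products are $O(k^{-1/2})$ in absolute value~\cite{DeV07}. To see this, choose a prime $P\in[\sqrt k/2,\sqrt k]$ and take the normalized indicator vectors of the graphs of all polynomials of degree at most $g$ over $\mathbb F_P$. There are $P^{g+1}$ of them, their inner products lie in $[0,g/P]$, and a constant $g\ge1$ suffices. Put $\nu=2g/P$.

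Let $c_0=(1-2^{-p})/(2^{p+1}+5)$. Set $\Delta=1$ if $t=2p$. Otherwise $t=q$, and we set $\Delta=\lfloor c_0/(4\eps)\rfloor$. Define
\[b=\Delta^2,\qquad\beta=b^{1/q}\nu,\qquad n=\Big\lfloor\frac{c_0\Delta}{\eps\beta^p}\Big\rfloor.\]
In both cases $\beta\le\eps^{-2/t}\nu\le\frac12$ and $4b\le n\le k^{c'}$. Also $n=\Theta(k^{p/2}\eps^{-2+2p/t})$, so $n\ge k$ by~\eqref{eq:regime}. Take $n$ of the vectors above and perturb them slightly, obtaining unit vectors $v_1,\dots,v_n$ that span $\R^k$ and satisfy $|\ip{v_i}{v_j}|\le\nu$ for $i\ne j$.

For each $J\subseteq[n]$ with $|J|\le b$ there is a matrix $W_J$ such that
\begin{equation}\label{eq:spikes}
\|W_Jv_i\|_q=1\quad(i\in J),\qquad\|W_Jv_i\|_q\le\beta\quad(i\notin J).
\end{equation}
For $q=\infty$, use the rows $v_j$ for $j\in J$. For $q<\infty$, consider the map on $[0,1]^J$ given by
\[\omega_i\mapsto1-\sum_{j\in J\setminus\{i\}}\omega_j|\ip{v_i}{v_j}|^q.\]
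Since $b\nu^q\le1$, it maps the cube into itself and so has a fixed point $\omega$. The rows $\omega_j^{1/q}v_j$ satisfy~\eqref{eq:spikes}.

The dataset consists of the $2n$ points $(v_i,\pm\delta)\in\R^{k+1}$. Its second-moment matrix is block diagonal, so for small $\delta$ the top singular subspace is $V=\R^k$. Set $\lambda=(\beta/\delta)^p$. Give both copies of $v_i$ loss $1$ if $i\in J$, and loss $\beta^p$ otherwise. By~\eqref{eq:spikes}, Assumption~\ref{ass} holds with $K=1$. A query reveals only whether $i\in J$.

Count one copy of each point. The total losses for $|J|=b-\Delta$ and $|J|=b$ differ by at least $(1-2^{-p})\Delta$. The permitted error is at most
\begin{equation}\label{eq:gap}
\eps(2^pb+2n\beta^p)\le(2^p+2)c_0\Delta<\tfrac12(1-2^{-p})\Delta.
\end{equation}
So the estimate determines $|J|$, and Lemma~\ref{lem:count} gives cost $\Omega(n)$.

\medskip
\emph{Exact rank and exact loss.} Let $\eps\ge k^{-1/2}$. The instance for the term $k$ is already exact, and $\eps^{-2}\le k$, so we may again assume~\eqref{eq:regime}. Let $u$ be the largest power of four with $2u\le k$. There are $u/2$ orthonormal bases of $\R^u$ such that vectors from different bases have inner product $\pm u^{-1/2}$~\cite{CS73}. Append $u^{-1/4}e_j\in\R^{u/2}$ to each vector of the $j$th basis, and normalize. This gives $u^2/2=\Omega(k^2)$ unit vectors in $\R^k$ with all pairwise inner products equal to $\pm\nu$, where now $\nu=1/(1+\sqrt u)$.

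Define $\Delta,b,\beta,n$ as before, and replace $n$ by $\min\{n,u^2/4\}$. We still have $n\ge4b$, since $b\le k$. Let $D$ consist of $n$ of the vectors. Let the rows of $W$ be the data vectors indexed by $J$, together with $b-|J|$ of the unused vectors. Then $\|Wv_i\|_q=\beta$ for $i\notin J$. For $i\in J$ it equals $(1+(b-1)\nu^q)^{1/q}\in[1,2]$, read as $1$ when $q=\infty$. Neither value depends on $J$, so a query again reveals only membership. Inequality~\eqref{eq:gap} still applies, and the cost is $\Omega(n)=\Omega(\min\{\Psi,k^2\})$.
\end{proof}

When $t=2p$, the matrix $W$ in the last construction has one row. Thus for every $p>1$ the additive bound already fails for the loss $|\ip{w}{x}|^p$ on data of rank at most $k$.

\begin{thebibliography}{MMMW21}\small
\bibitem[Aar07]{Aar07} S. Aaronson. The learnability of quantum states. \emph{Proc. R. Soc. A}, 2007.
\bibitem[ACH+24]{ACH24} K. Axiotis, V. Cohen-Addad, M. Henzinger, S. Jerome, V. Mirrokni, D. Saulpic, D. Woodruff, M. Wunder. Data-efficient learning via clustering-based sensitivity sampling: foundation models and beyond. \emph{ICML}, 2024.
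\bibitem[ACK+16]{ACK16} A. Andoni, J. Chen, R. Krauthgamer, B. Qin, D. Woodruff, Q. Zhang. On sketching quadratic forms. \emph{ITCS}, 2016.
\bibitem[AHHM21]{AHHM21} N. Alon, S. Hanneke, R. Holzman, S. Moran. A theory of PAC learnability of partial concept classes. \emph{FOCS}, 2021.
\bibitem[BLM89]{BLM89} J. Bourgain, J. Lindenstrauss, V. Milman. Approximation of zonoids by zonotopes. \emph{Acta Math.}, 1989.
\bibitem[CCK15]{CCK15} S. Chechik, E. Cohen, H. Kaplan. Average distance queries through weighted samples in graphs and metric spaces. \emph{APPROX/RANDOM}, 2015.
\bibitem[CKM+26]{CKM26} V. Cohen-Addad, S. Kunapuli, V. Mirrokni, M. Nikdan, D. Woodruff, S. Zhou. Active learning with low-rank structure for data selection. arXiv:2606.16045, 2026.
\bibitem[CP15]{CP15} M. Cohen, R. Peng. $\ell_p$ row sampling by Lewis weights. \emph{STOC}, 2015.
\bibitem[CP19]{CP19} X. Chen, E. Price. Active regression via linear-sample sparsification. \emph{COLT}, 2019.
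\bibitem[CS73]{CS73} P. Cameron, J. Seidel. Quadratic forms over $GF(2)$. \emph{Indag. Math.}, 1973.
\bibitem[dC00]{dC00} D. de Caen. Large equiangular sets of lines in Euclidean space. \emph{Electron. J. Combin.}, 2000.
\bibitem[DeV07]{DeV07} R. DeVore. Deterministic constructions of compressed sensing matrices. \emph{J. Complexity}, 2007.
\bibitem[GKMS16]{GKMS16} G. Greaves, J. Koolen, A. Munemasa, F. Sz\"oll\H{o}si. Equiangular lines in Euclidean spaces. \emph{J. Combin. Theory A}, 2016.
\bibitem[GR07]{GR07} O. Gu\'edon, M. Rudelson. $L_p$-moments of random vectors via majorizing measures. \emph{Adv. Math.}, 2007.
\bibitem[HLW94]{HLW94} D. Haussler, N. Littlestone, M. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Inform. Comput.}, 1994.
\bibitem[KL19]{KL19} Z. Karnin, E. Liberty. Discrepancy, coresets, and sketches in machine learning. \emph{COLT}, 2019.
\bibitem[Lew78]{Lew78} D. Lewis. Finite dimensional subspaces of $L_p$. \emph{Studia Math.}, 1978.
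\bibitem[LS10]{LS10} M. Langberg, L. Schulman. Universal $\eps$-approximators for integrals. \emph{SODA}, 2010.
\bibitem[LWZ24]{LWZ24} L. C. Lau, R. Wang, H. Zhou. Spectral sparsification by deterministic discrepancy walk. arXiv:2408.06146, 2024.
\bibitem[MMMW21]{MMMW21} R. Meyer, C. Musco, C. Musco, D. Woodruff. Hutch++: optimal stochastic trace estimation. \emph{SOSA}, 2021.
\bibitem[MMWY22]{MMWY22} C. Musco, C. Musco, D. Woodruff, T. Yasuda. Active linear regression for $\ell_p$ norms and beyond. \emph{FOCS}, 2022.
\bibitem[SB14]{SB14} S. Shalev-Shwartz, S. Ben-David. \emph{Understanding Machine Learning}. Cambridge University Press, 2014.
\bibitem[SS18]{SS18} O. Sener, S. Savarese. Active learning for convolutional neural networks: a core-set approach. \emph{ICLR}, 2018.
\bibitem[SZ01]{SZ01} G. Schechtman, A. Zvavitch. Embedding subspaces of $L_p$ into $\ell_p^N$, $0<p<1$. \emph{Math. Nachr.}, 2001.
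\bibitem[War07]{War07} M. Warmuth. Winnowing subspaces. \emph{ICML}, 2007.
\bibitem[Zha02]{Zha02} T. Zhang. Covering number bounds of certain regularized linear function classes. \emph{JMLR}, 2002.
\end{thebibliography}

\appendix
\section{Missing Proofs}\label{app:proofs}
We use the normalization of Section~\ref{sec:norm}.

\subsection{The baseline}
\begin{lemma}\label{lem:cover}
Let $a_1,\dots,a_n$ have Euclidean norm at most one, and let $\beta>0$. For any Euclidean ball of radius $\varrho$, there is a set of at most $(2n+1)^{\varrho^2/\beta^2}$ vectors that contains, for each $w$ in the ball, some $w'$ with $\max_i|\ip{w-w'}{a_i}|\le\beta$.
\end{lemma}
\begin{proof}
Start $w'$ at the center. While $|\ip{w-w'}{a_i}|>\beta$ for some $i$, add $\pm\beta a_i$ to $w'$, with the sign of that inner product. Each step decreases $\|w-w'\|_2^2$ by more than $\beta^2$. So there are at most $\varrho^2/\beta^2$ steps, each with $2n+1$ choices including stopping.
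\end{proof}

\begin{lemma}\label{lem:embed}
Fix $0<\tau\le2$ and let $N\ge Ck\Lambda^2$. With probability $0.99$, the landmarks satisfy, for every matrix $B$,
\[\sum_i\mu_i\|Bz_i\|_2^\tau\le\frac{C_\tau}N\sum_{j\le N}\|By_j\|_2^\tau,\]
where $C_\tau$ depends only on $\tau$.
\end{lemma}
\begin{proof}
For a standard Gaussian vector $g$, the quantity $\E|\ip{B^\top g}{z}|^\tau$ is a fixed multiple of $\|Bz\|_2^\tau$. It therefore suffices to treat a single row $w$. Write $w(i)=\ip{w}{z_i}$ and $|w|_\infty=\max_i|w(i)|$. By~\eqref{eq:iso},
\begin{equation}\label{eq:interp}
|w|_\infty^2\le\|w\|_2^2=k\mu(w^2)\le k|w|_\infty^{2-\tau}\mu(|w|^\tau).
\end{equation}
Hence $|w|_\infty\le k^{1/\tau}$ on $\mathcal B=\{w:\mu(|w|^\tau)\le1\}$.

Consider the scales $\beta=k^{1/\tau}2^{-j}$ for $j\ge0$. We claim that $\mathcal B$ is covered by $\exp(Ck\Lambda\beta^{-\tau})$ balls of radius $\beta$ in $|\cdot|_\infty$. One ball suffices at the top scale. If $w,w_0\in\mathcal B$ lie in one ball of radius $2\beta$, then $\mu(|w-w_0|^\tau)\le4$, and~\eqref{eq:interp} gives $\|w-w_0\|_2^2\le64k\beta^{2-\tau}$. By Lemma~\ref{lem:cover}, passing from radius $2\beta$ to $\beta$ multiplies the number of balls by at most $(2n+1)^{64k\beta^{-\tau}}$. Summing the exponents proves the claim.

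If $w'$ is a center within distance $\beta$ of $w$, then
\[\{i:|w(i)|>3\beta\}\subseteq\{i:|w'(i)|>2\beta\}\subseteq\{i:|w(i)|>\beta\}.\]
Choose a constant $\beta_0$ with $(6\beta_0)^\tau\le\frac12$, and keep the $O(\Lambda)$ scales $\beta\ge\beta_0$. Let $\hat\mu$ be the empirical distribution of the landmarks. Apply~\eqref{eq:chernoff} to the middle sets and take a union bound, noting that $k\beta^{-\tau}\ge1$. With probability $0.99$, for all these scales and all $w\in\mathcal B$,
\[\mu\{|w|>3\beta\}\le2\hat\mu\{|w|>\beta\}+Ck\Lambda\beta^{-\tau}/N.\]
Pointwise, $|w|^\tau\le\frac12+\sum_\beta(6\beta)^\tau\mathbf 1[|w|>3\beta]$ and $\sum_\beta\beta^\tau\mathbf 1[|w|>\beta]\le C|w|^\tau$. So $\mu(|w|^\tau)=1$ implies $1\le\frac12+C\hat\mu(|w|^\tau)+Ck\Lambda^2/N$. The last term is at most $\frac14$ by the choice of $N$.
\end{proof}

Call the landmarks \emph{good} if Lemma~\ref{lem:embed} holds for $\tau=2$, if it also holds for $\tau=2p/(2-p)$ in case $p<1$, and if $\frac1N\sum_{j\le N}f_{i_j}\le100\mu(f)$. They are good with probability at least $0.97$. Good landmarks span the space. So if $f$ vanishes on them, then $W=0$ and $f=0$, and the empty output is correct. Otherwise we rescale $W$ along with $f$, preserving~\eqref{eq:sandwich}. We then have
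\begin{equation}\label{eq:budget}
\mu(f)\ge\frac1{100},\qquad\sum_j\|Wu_j\|_q^2\le\sum_jb_j=2N.
\end{equation}

\begin{lemma}\label{lem:base}
For good landmarks, $\mu(F)=O(1)$, and for every $i$,
\[\rho_i\le F_i^{2/p-1},\qquad F_i\le4N,\qquad f_i\le\kappa(2N)^{p/2}F_i.\]
\end{lemma}
\begin{proof}
Note that $\rho_i=\min\{\|c\|_2^2:z_i=\sum_jc_ju_j\}$. Let $G=\sum_jy_jy_j^\top$. Lemma~\ref{lem:embed} with $\tau=2$ gives $G\succeq\frac N{C_2k}I$. The coefficients $\alpha_{ij}=y_j^\top G^{-1}z_i$ satisfy $z_i=\sum_j\alpha_{ij}y_j$. Since $N/k$ exceeds a large constant,
\[\sum_j\alpha_{ij}^2=z_i^\top G^{-1}z_i\le1,\qquad\sum_i\mu_i\alpha_{ij}^2=\frac{\|G^{-1}y_j\|_2^2}k\le\frac1N.\]
Substituting $y_j=b_j^{1/p-1/2}u_j$ gives
\[\rho_i\le\sum_j\alpha_{ij}^2b_j^{2/p-1}.\]
For $p\ge2$ this is at most $1$, and $F_i=1$. For $p<2$ it is at most $(2N)^{2/p-1}$, so $F_i\le4N$, while $\rho_i\le F_i^{2/p-1}$ holds by definition.

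To bound $\mu(F)$ for $p<2$, it suffices to bound the mean of $\rho^{p/(2-p)}$. If $1\le p<2$, Jensen's inequality gives
\[\rho_i^{p/(2-p)}\le\sum_j\alpha_{ij}^2b_j,\]
and the right side has mean at most $2$. (It is the squared-coefficient extrapolation of~\cite{CKM26}, applied to a redundant set of landmarks.) If $p<1$, apply Lemma~\ref{lem:embed} with $\tau=2p/(2-p)$ and $B=H^{-1/2}$. Since $y_j^\top H^{-1}y_j\le b_j^{2/p-1}$, the mean is at most $\frac{C_\tau}N\sum_jb_j=2C_\tau$.

Finally, the triangle inequality, Cauchy--Schwarz and~\eqref{eq:budget} give $\|Wz_i\|_q^2\le2N\rho_i$. Hence $f_i\le\kappa(2N)^{p/2}F_i^{1-p/2}$, and $F_i\ge1$.
\end{proof}

\subsection{The number of independent spikes}
\begin{lemma}\label{lem:shatter}
Let $1\le q<\infty$ and $\bar q=\max\{2,q\}$. There is a constant $A\ge3$, equal to $3$ for $q\le2$, with the following property. Let $a_1,\dots,a_M$ lie in the Euclidean unit ball of $\R^N$, and let $\theta>0$. Suppose that for every $J\subseteq[M]$ there is a matrix $U$ with
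\[\sum_{j\le N}\|Ue_j\|_q^2\le1,\qquad\|Ua_i\|_q\le\theta\quad(i\in J),\qquad\|Ua_i\|_q\ge A\theta\quad(i\notin J).\]
Then $M\le2\theta^{-\bar q}\ln(3MN)$.
\end{lemma}
\begin{proof}
\emph{The case $q\le2$.} Put $s_j=(\sum_ia_{ij}^2)^{1/2}$, so that $\sum_js_j^2\le M$. Delete the coordinates with $s_j=0$. For uniform signs $\xi\in\{\pm1\}^M$, let
\[Z(\xi)=\sup\Big\{\sum_i\xi_i|\ip{w}{a_i}|:\ \sum_js_j|w_j|\le1\Big\}\ge0.\]
The two facts on random signs from the preliminaries give
\[\E Z\le\E\max_j\frac{|\sum_i\xi_ia_{ij}|}{s_j}\le\sqrt{2\ln(2N)}.\]
Given $\xi$, let $U$ be the matrix for $J=\{i:\xi_i=-1\}$. There is a random vector $g$ with $\E|\ip{g}{y}|=\|y\|_q$ for all $y$. For $q>1$ take suitably scaled independent symmetric $q$-stable entries, and for $q=1$ take a scaled random coordinate vector. Apply the definition of $Z$ to $w=U^\top g$, using homogeneity, and average over $g$:
\[\sum_i\xi_i\|Ua_i\|_q\le Z(\xi)\sum_js_j\|Ue_j\|_q\le Z(\xi)\sqrt M.\]
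The expectation of the left side over $\xi$ is at least $M(A-1)\theta/2=M\theta$. Thus $M\le2\theta^{-2}\ln(2N)$.

\medskip
\emph{The case $q>2$.} Let $J$ be a uniformly random subset of $[M]$. For each $\beta\in\{\frac12,\frac14,\dots\}$, apply Lemma~\ref{lem:cover} to the unit ball. For each resulting $w'$, apply~\eqref{eq:chernoff} to the number of $i\in J$ with $|\ip{w'}{a_i}|>2\beta$. By a union bound, with probability at least $3/4$, all unit vectors $w$ and all these $\beta$ satisfy
\[\#\{i:|\ip{w}{a_i}|>3\beta\}\le4\,\#\{i\in J:|\ip{w}{a_i}|>\beta\}+C\beta^{-2}\ln(3M).\]
Fix such a $J$ that also has $|J|\le M/2$. Multiply by $(6\beta)^q$ and sum over $\beta$. Since $\sum_\beta\beta^{q-2}$ converges, there is $C_1=C_1(q)\ge3^q$ such that, for all $w$,
\begin{equation}\label{eq:half}
\sum_i|\ip{w}{a_i}|^q\le C_1\sum_{i\in J}|\ip{w}{a_i}|^q+C_1\ln(3M)\,\|w\|_2^q.
\end{equation}
Let $U$ be the matrix for $J$. The triangle inequality in $\ell_{q/2}$, applied to the entrywise squares of its columns, gives
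\[\sum_{\text{rows }w\text{ of }U}\|w\|_2^q\le\Big(\sum_j\|Ue_j\|_q^2\Big)^{q/2}\le1.\]
Summing~\eqref{eq:half} over the rows yields $\frac M2(A\theta)^q\le C_1M\theta^q+C_1\ln(3M)$. With $A^q=4C_1$, we get $M\le\theta^{-q}\ln(3M)$.
\end{proof}

Fix good landmarks, and with them the $u_j$ and $F_i$. Let $\mathcal H_{F,h}$ be the class of labelings $\chi_{F,h}$ that arise from some pair $(f,W)$ satisfying~\eqref{eq:sandwich} and $\sum_j\|Wu_j\|_q^2\le2N$. The algorithm knows this class, the class contains the true labeling, and it does not depend on the last $m$ draws.

\begin{lemma}\label{lem:vc}
For $q<\infty$ and $F,h$ in the range of Algorithm~\ref{alg}, the VC dimension $d_{F,h}$ of $\mathcal H_{F,h}$ satisfies
\[h^2F\,d_{F,h}\le C\Lambda N^{t/2}R^{2-t/p}.\]
\end{lemma}
\begin{proof}
A shattered set contains only points with $F_i=F$. For these, Lemma~\ref{lem:base} lets us write $z_i=F^{1/p-1/2}\sum_ja_{ij}u_j$ with $\|a_i\|_2\le1$. Given $(f,W)$, define $U$ by $Ue_j=Wu_j/\sqrt{2N}$. Then $\sum_j\|Ue_j\|_q^2\le1$ and
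\[\|Ua_i\|_q=\frac{\|Wz_i\|_q}{\sqrt{2N}\,F^{1/p-1/2}}.\]
Let $\theta=h^{1/p}\sqrt{F/(2N)}$. By~\eqref{eq:sandwich} and $\Gamma=\kappa A^p$, label $0$ implies $\|Ua_i\|_q\le\theta$, and label $1$ implies $\|Ua_i\|_q>A\theta$. Lemma~\ref{lem:shatter} and $\bar q\ge2$ give
\[F\,d_{F,h}\le C\Lambda\big(\sqrt N\,h^{-1/p}\big)^{\bar q}.\]
The base of this power is bounded below by a constant, because $h\le\kappa(2N)^{p/2}$. So we may replace $\bar q$ by $t\ge\bar q$. Finally $h^{2-t/p}\le R^{2-t/p}$, since $t\ge2p$ and $h\ge R$.
\end{proof}

\subsection{Learning the spikes}
\begin{lemma}\label{lem:predict}
Let $\mathcal H\subseteq\{0,1,\star\}^n$ have VC dimension $d_0$. From $m$ independent draws from $\mu$, labeled by an unknown $\chi\in\mathcal H$, one can construct a classifier that errs on a set of expected $\mu$-measure at most $d_0/(m+1)$.
\end{lemma}
\begin{proof}
For each $Y\subseteq[n]$, consider the restrictions of members of $\mathcal H$ to $Y$ that contain no $\star$. Join two of them if they differ in one coordinate. For a binary class of VC dimension at most $d_0$, this graph has an orientation with all out-degrees at most $d_0$~\cite{HLW94}. Fix one for each $Y$.

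To predict at $i$, let $Y$ consist of $i$ and the draws whose label is not $\star$. At most two patterns on $Y$ agree with the observed binary labels. If there are two, use the head of the edge joining them. If there is one, use it, and if there is none, predict $0$.

Among any $m+1$ draws, at most $d_0$ are mispredicted from the other $m$. Indeed, every draw with a binary label gives the same set $Y$, and each error uses a different edge leaving the true pattern. Exchangeability completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Condition on good landmarks. Let $\delta_{F,h}$ be the $\mu$-measure of the set where $\hat\chi_{F,h}$ errs, and put
\[\mathcal E=\sum_{F,h}h^2F\,\delta_{F,h}.\]
There are $O(\Lambda^2)$ pairs $(F,h)$. Lemmas~\ref{lem:vc} and~\ref{lem:predict} and the choice of $m$ give $\E\,\mathcal E\le R/100$. So $\mathcal E\le R$ with probability $0.99$, which we now assume. For $q=\infty$ the sum is empty.

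\medskip
\emph{Total score.} In $\sigma_i$, the terms $hF_i$ that are smaller than $f_i$ sum to at most $2f_i$. Every other nonzero term $hF_i\hat\chi_{F_i,h}(i)$ is an error at a point with label $0$. Since $h\ge R$, Lemma~\ref{lem:base} and~\eqref{eq:budget} give
\[\mu(\sigma)\le\mu(F)+2\mu(f)+\mathcal E/R=O(\mu(f)).\]

\emph{Second moment.} If $f_i\le\Gamma RF_i$, then $f_i^2/\sigma_i\le\Gamma Rf_i$. Otherwise there is a power of two $h\ge R$ with $\Gamma hF_i<f_i\le2\Gamma hF_i$. By Lemma~\ref{lem:base}, the pair $(F_i,h)$ is in the range of the algorithm, and $\chi_{F_i,h}(i)=1$. If the prediction is correct, then $f_i^2/\sigma_i\le2\Gamma f_i$. If it is wrong, then $f_i^2/\sigma_i\le4\Gamma^2h^2F_i$. Hence
\[\mu(f^2/\sigma)\le2\Gamma R\,\mu(f)+4\Gamma^2\mathcal E=O(R\,\mu(f)).\]

\emph{Sampling.} We have shown that $\mu(\sigma)\,\mu(f^2/\sigma)=O(R)\,\mu(f)^2$. For fixed $\sigma$ this is invariant under rescaling $f$, so we return to the original scale. The estimator is unbiased, and its variance is at most
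\[\frac1s\sum_i\frac{\ell(x_i)^2}{\pi_i}\le\frac{\mu(\sigma)\,\mu(f^2/\sigma)}s=O\Big(\frac Rs\Big)(L+\lambda\Phi)^2.\]
Chebyshev's inequality gives~\eqref{eq:goal} with conditional probability $0.99$. The overall failure probability is at most $0.05$. The number of queries is $N+m\le(k+k^{t/2}R^{1-t/p})\cdot O(\Lambda^{C})$ for finite $q$, and $N$ for $q=\infty$.

\medskip
\emph{Removing the dependence on $n$.} Let $k_p=k^{\max\{1,p/2\}}$. Every $w$ satisfies $|w|_\infty^p\le k_p\,\mu(|w|^p)$. This is~\eqref{eq:interp} for $p\le2$, and follows from $|w|_\infty^2\le k\mu(w^2)$ for $p\ge2$. By duality, for each $i$ there is a $w$ with $w(i)=\|Wz_i\|_q$ and $|w(j)|\le\|Wz_j\|_q$ for all $j$. Hence $f_i\le\kappa k_p\,\mu(f)$.

Before making any query, replace $D$ by an importance-weighted sample of $O(k_p/\eps^2)$ draws from $\mu$. By the inequalities of Chebyshev and Markov, with probability $0.98$ this changes $L$ by at most $\frac\eps2(L+\lambda\Phi)$ and multiplies $L+\lambda\Phi$ by at most $100$. A point $x$ of weight $\omega$ may be treated as the point $\omega^{1/p}x$ with loss $\omega\ell(x)$, which preserves Assumption~\ref{ass}. Run the algorithm on this instance with accuracy $\eps/200$. Now $\Lambda=O(\log(k/\eps))$, the queries are still non-adaptive, and the failure probability is at most $0.07$.

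\medskip
\emph{Balancing.} For finite $q$, take $R=\max\{1,k^{p/2}\eps^{2p/t}\}$. Then $k^{t/2}R^{-t/p}\le\eps^{-2}$, so the cost is $\tO(k+R/\eps^2)=\tO(\Psi)$. For $q=\infty$ we have $R=\tO(k^{p/2})$, with the same conclusion.
\end{proof}

\section{A Polynomial-Time Implementation}\label{app:time}
Given the Lewis position, the only step of Algorithm~\ref{alg} that may take superpolynomial time is Lemma~\ref{lem:predict}. For $q=\infty$ that step is absent. For $q=2$, which includes every single-output loss $|\ip{w}{x}|^p$, it can be replaced by matrix Winnow~\cite{War07}, as follows.

Use the vectors $a_i$ and the value $\theta$ from the proof of Lemma~\ref{lem:vc}. After padding with one unused coordinate, $U^\top U$ extends to a matrix $X\succeq0$ of trace one. Label $0$ implies $a_i^\top Xa_i\le\theta^2$, and label $1$ implies $a_i^\top Xa_i\ge9\theta^2$.

Start with $Y=0$ and process the $m$ draws in order, making no update on the label $\star$. With $P=e^Y/\tr e^Y$, predict $1$ at $a$ if and only if $a^\top Pa\ge3\theta^2$. After a mistake, add $\xi aa^\top$ to $Y$, where $\xi=1$ for true label $1$ and $\xi=-1$ for true label $0$.

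The potential $\ln\tr e^Y-\tr(XY)$ is nonnegative and starts at $\ln(N+1)$. By the Golden--Thompson inequality and $e^{\xi aa^\top}\preceq I+(e^\xi-1)aa^\top$, a mistake changes it by at most
\[(e^\xi-1)\,a^\top Pa-\xi\,a^\top Xa\le-\theta^2/2.\]
So there are at most $2\theta^{-2}\ln(N+1)$ mistakes. The classifier held just before a uniformly random draw has expected error at most this number divided by $m$. This is the bound used in Lemma~\ref{lem:vc} and in the proof of Theorem~\ref{thm:upper}.

\section{Conclusion}
Without a preferred basis, the costs of rank and accuracy add exactly when $p\le1$ and $q\le2$. For all other exponents a mixed term is unavoidable, and one batch of queries attains it up to logarithmic factors. As in~\cite{ACH24,CKM26}, the guarantee concerns the current loss and not the loss after retraining. We leave open the exact logarithmic factors, the lower bound for $q=\infty$ when $\eps$ is superpolynomially small, and whether the optimal cost can be reached in polynomial time for every $q$.

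\end{document}
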